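# Geometric PCA of images that cannot be registered

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric PCA summarizes a population of images by the covariance of the stationary vector fields that deform a template into them. In dimension at least two, a smooth field is never determined by the image it produces from a smooth template. We ask whether the population determines the fields nevertheless, when no space of deformations is given in advance. It does, for every smooth template that is constant on no open set and for almost every finite family of modes. The law of the images then determines the template and the law of the vector field, including its components along level sets. Competing models may have any template, any modes and any rank, subject to a non-atomicity condition on their scores. With two or more modes, no centering constraint is needed. We also identify Baire-generic Gaussian covariances of full rank among Gaussian models.

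*Keywords:* Geometric PCA; Identifiability; Aperture problem; Stationary vector fields; Transversality.

*AMS classifications:* Primary 62H25; secondary 62H35, 37C20.

## 1 Introduction

Bigot, Gouet and López [BGL12] analyze shape variability in two steps. Each image is registered onto a template by the flow of a stationary vector field, and a PCA is applied to the resulting fields. The fields are sought in a space $\mathcal V$ chosen by the user, for instance a space of B-splines. The consistency theorems of [BGL12] assume that the true fields lie in $\mathcal V$ and that registration has a unique solution there. Their identifiability hypotheses are verified for translations.

In applications the space containing the true fields is unknown. If $\mathcal V$ is enlarged to contain all smooth fields, uniqueness is lost for every image, because a gray level gives one equation for $d$ unknown components. One may therefore suspect that much of a geometric mode reflects only the choice of $\mathcal V$. This raises the following question.

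> Are the geometric modes of variation determined by the law of the images, when neither the template nor the space of deformations is known?

We show that the answer is generically yes. Genericity is required of the modes only, and the deformations may be arbitrarily large. For instance, the result covers the template $\sin(2\pi x_1)$ on the torus, whose deformed images involve just one coordinate of the deformation.

### 1.1 Stationary vector fields and the aperture problem

Let $d\ge2$, and let $\Omega$ be the torus $\mathbb R^d/\mathbb Z^d$ or the cube $[0,1]^d$. Denote by $\mathfrak X^k$ the separable Banach space of $C^k$ vector fields on $\Omega$. On the cube, the fields and their derivatives up to order $k$ vanish on the boundary. Throughout,
$$m=d+2,\qquad \mathfrak X=\mathfrak X^m .$$
For $v\in\mathfrak X$, let $\varphi^v_t$ be its flow and $\exp v=\varphi_1^v$. The evaluation $(v,x)\mapsto v(x)$ is $C^m$, and hence so is $(v,t,x)\mapsto\varphi_t^v(x)$; see [AR67]. We write $vh=v\cdot\nabla h$, and $v^jh$ for the iterates, so that
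$$\partial_t^j(h\circ\varphi^v_t)=(v^jh)\circ\varphi^v_t=v^j(h\circ\varphi_t^v). \tag{1.1}$$
A *template* is a function $f\in C^m(\Omega)$. It is *nowhere constant* if it is constant on no nonempty open set, that is, if $\{\nabla f\ne0\}$ is dense.

To first order, $f\circ\exp v$ equals $f+vf$, in which motion along the level sets of $f$ is invisible. This is the aperture problem [HS81]. In the linearized model it persists however many images are observed, so a positive answer has to use the nonlinearity of $\exp$.

The idea is as follows. When $v$ ranges over a finite-dimensional space, the images form a manifold swept out by the curves $t\mapsto f\circ\exp(tv)$. Each curve solves a transport equation with a time-independent velocity. A competing model would sweep out the same manifold by its own curves of this kind. We show that generically the manifold contains no others. Along one such curve the level sets turn while the velocity stays fixed, and this reveals all its components. The template is the point where the curves meet.

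### 1.2 Organization of the paper

Section 2 contains the geometric results and a comparison with earlier work. Section 3 states their consequences for statistical deformable models, and Section 4 discusses what remains open. The proofs occupy Appendices A to C.

## 2 Geometric PCA without a prescribed space of deformations

### 2.1 Registration of a single image

The restriction to stationary fields does not make registration unique, even locally.

**Proposition 2.1.** *Let $f$ and $v\in\mathfrak X$ be of class $C^\infty$. There are fields $w\neq v$, arbitrarily close to $v$ in $C^\infty$ and equal to $v$ near $\partial\Omega$, such that $f\circ\exp w=f\circ\exp v$.*

In particular, the injectivity hypothesis of [BGL12, Theorem 3.1] fails for every smooth template as soon as $\mathcal V$ contains the smooth compactly supported fields.

### 2.2 Regular families of modes

For a template $f$, a family $X=(X_1,\dots,X_r)\in\mathfrak X^r$ and $\xi\in\mathbb R^r$, set
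$$X_\xi=\sum_{k=1}^r\xi_kX_k,\qquad \Phi(\xi)=f\circ\exp X_\xi,\qquad S=\Phi(\mathbb R^r).$$

**Definition 2.1** ($f$-regularity). *The family $X$ is $f$-regular if the following conditions hold.*

(i) *$\Phi$ is injective, and the functions $\partial_{\xi_1}\Phi(\xi),\dots,\partial_{\xi_r}\Phi(\xi)$ are linearly independent for every $\xi$.*

(ii) *For every $v=X_\xi$ with $\xi\ne0$, the gradients of $f,vf,\dots,v^{d-1}f$ are linearly independent on a dense subset of $\Omega$.*

(iii) *Let $\xi(t)$ be a $C^{d+1}$ curve in $\mathbb R^r$ and $G_j=\partial_t^j\Phi(\xi(t))|_{t=0}$. If for each $x\in\Omega$ there is a vector $Z(x)\in\mathbb R^d$ with*
$$G_{j+1}(x)=Z(x)\cdot\nabla G_j(x),\qquad j=0,\dots,d, \tag{2.1}$$
*then $\xi(0)$ and $\xi'(0)$ are linearly dependent.*

Condition (iii) is the main one. The field $Z$ in it is completely arbitrary, and this allows us to exclude competitors built from unknown modes.

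**Theorem 2.1.** *Let $f$ be a nowhere constant template, let $r\ge1$, and let $\gamma$ be a Gaussian measure on $\mathfrak X^r$ with full support. Then $\gamma$-almost every family is $f$-regular.*

On the torus, the $X_k$ may be Fourier series with independent centered Gaussian coefficients, whose positive variances decay as fast as one likes. Both the template and the modes can thus be real analytic.

### 2.3 Diffuse laws

Proposition 2.1 allows a field to be altered separately for each image, so competitors must be restricted in some way. For a $C^1$ function $h$ on an open subset of $\mathfrak X$, let $\mathcal Rh(w)=Dh(w)w$ be its radial derivative.

**Definition 2.2** (Diffuse law). *A Borel probability measure $\nu$ on $\mathfrak X$ is diffuse if*
$$\nu\{w\in O:\ h(w)=0,\ \mathcal Rh(w)\ne0\}=0$$
*for every open set $O\subset\mathfrak X$ and every $C^1$ function $h:O\to\mathbb R$.*

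In words, $\nu$ gives no mass to hypersurfaces transverse to the rays. The usual probabilistic models of PCA have this property.

**Lemma 2.1.** *Let $V=\sum_k\zeta_kZ_k$ be a finite sum or an almost surely convergent series in $\mathfrak X$, with deterministic $Z_k$. If the conditional law of each score $\zeta_k$ given the others has no atoms, then the law of $V$ is diffuse. In particular, laws with a density on a finite-dimensional subspace are diffuse, and so are all centered Gaussian laws.*

**Proposition 2.2.** *Let $X$ be $f$-regular. Let $g$ be a template and $\nu'$ a diffuse law such that $g\circ\exp w\in S\setminus\{f,g\}$ for $\nu'$-almost every $w$. Then $g=\Phi(\xi_*)$ for some $\xi_*\in\mathbb R^r$. Moreover, for $\nu'$-almost every $w$, the vector $\xi$ defined by $g\circ\exp w=\Phi(\xi)$ satisfies*
$$w=X_{\xi-\xi_*}\qquad\text{and}\qquad \xi_*\in\mathbb R\xi .$$

### 2.4 Related approaches to identifiability

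The deformations that leave a template unchanged are a known obstacle in computational anatomy. They are usually factored out, or removed by selecting a deformation of least action [SJ14, TMM19]. This picks one field for each image, which need not be the field that generated it.

Statistical results for images generally fix the deformation model beforehand. This is so in [BGL12], in the consistency theory of [AAT07], and in the studies of Fréchet means [BC11, DATP17]. Algorithms that learn a few modes from a population of images have been developed for geodesic shooting, for example in [ZWG17, ABBB19]. We know of no earlier theorem asserting that such unknown modes are determined by the images. For curves, nonparametric identifiability is studied in [CP21], but there is no aperture problem in dimension one.

The closest uniqueness theorem we know is due to Botvinick-Greenhouse and Yang [BY26]. They show that a diffeomorphism or a vector field is determined by its action on more than $2d+1$ generic densities, given as input-output pairs. Here there is a single template, which is unknown and need not be generic. Each image has its own field, and the data carry no pairing or time labels.

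Our use of parametric transversality follows [AR67, Tak81, SYC91], and condition (ii) is the observability rank condition of control theory [HK77]. The new ingredients are the genericity of condition (iii) and its use in Proposition 2.2. The removal of a Gaussian noise of unknown covariance (Lemma A.4) is a classical deconvolution idea; compare [SV10].

## 3 Identifiability of geometric PCA in statistical deformable models

We observe independent copies $Y_1,\dots,Y_n$ of
$$Y=f\circ\exp V+\epsilon W, \tag{3.1}$$
where

- $f$ is an unknown template;
- $V$ has an unknown law $\nu$ on $\mathfrak X$;
- $\epsilon W$ is a centered Gaussian element of $L^2(\Omega)$, independent of $V$, with unknown and possibly zero covariance operator $\Sigma$.

Up to the sign of $V$, this is model (3.1) of [BGL12], without a given space $\mathcal V$ and without a bound on $V$. A *model* is a triple $(f,\nu,\Sigma)$. Two models are *equivalent* if they give the same law to $Y$. The *rank* of $\nu$ is the least dimension of a linear subspace that carries it.

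### 3.1 Case of finitely many modes

**Theorem 3.1.** *Let $f$ be a nowhere constant template, and let $X\in\mathfrak X^r$ be $f$-regular, as almost every family is. Let $\nu$ be the law of $\sum_{k=1}^r\zeta_kX_k$, where $\zeta$ has a density on $\mathbb R^r$. Let $(g,\nu',\Sigma')$ be equivalent to $(f,\nu,\Sigma)$, and suppose that*

(a) *$\nu'$ is diffuse, of any finite or infinite rank, or*

(b) *$\nu'$ is an arbitrary law of rank at most $r$.*

*If $r=1$, suppose also that $\nu$ and $\nu'$ are centered. Then $g=f$, $\nu'=\nu$ and $\Sigma'=\Sigma$.*

Hence, when $V$ is square integrable, the law of $Y$ determines its covariance operator and its geometric modes of variation, for any chosen continuous inner product on $\mathfrak X$. The law of $Y$ also determines the span of the $X_k$. By condition (i), this span contains exactly one field producing a given noiseless image of the population. So the population registers each of its members, although none can be registered alone.

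**Remark 3.1.** The density of $\zeta$ may vanish near the origin, so no observed image has to resemble the template. For $r\ge2$ the template is identified without assuming $\mathbb EV=0$. For translations, by contrast, a constraint such as the one in [BGL12] is indispensable. Commuting families with $r\geq2$ violate condition (iii).

**Remark 3.2.** The hypotheses on the template, the modes and the competitor cannot be omitted.

*Template.* Suppose that $f$ is constant on an interior ball $\bar B(a,2\delta)$ and that $\|V\|_\infty\le\delta$. Let $u\ne0$ be supported in $B(a,\delta)$, and let $\zeta_0$ be an independent standard normal variable. The orbits of a point under $V$ and $V+\zeta_0u$ agree until they reach $\bar B(a,\delta)$. From then until time $1$, both stay in $\bar B(a,2\delta)$. The two fields therefore give the same image, whatever the modes of $V$.

*Modes.* If $uf=0$, all multiples of $u$ give the same image.

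*Competitor.* Let $f$ and $X$ be smooth, with $X$ $f$-regular. By Proposition 2.1 and (i), each $\Phi(\xi)$ is also produced by a field outside the span of $X$. The Jankov–von Neumann theorem [Kec95, Theorem 18.1] gives a universally measurable choice of such a field, and thus an equivalent model with $\nu'\ne\nu$.

### 3.2 Case of Gaussian deformations of full rank

Let $\mathcal V$ be a separable Hilbert space, continuously embedded in $\mathfrak X^{m+1}$ and dense in $\mathfrak X$, such as a Sobolev space of high order. Let $\mathcal K$ be the set of nonnegative self-adjoint trace-class operators on $\mathcal V$, which is complete for the trace norm. For $K\in\mathcal K$, let $\nu_K$ be the centered Gaussian law with covariance $K$.

**Theorem 3.2.** *Let $f\in C^{m+1}(\Omega)$ be nowhere constant. There is a dense $G_\delta$ subset of $\mathcal K$ whose elements $K$ are injective and have the following property. If $(g,\nu',\Sigma')$ is equivalent to $(f,\nu_K,\Sigma)$, with $g\in C^{m+1}(\Omega)$ and $\nu'$ any centered Gaussian law on $\mathfrak X^{m+1}$, then $(g,\nu',\Sigma')=(f,\nu_K,\Sigma)$.*

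The support of such a $\nu_K$ is all of $\mathfrak X$, so it contains every field tangent to the level sets of $f$.

### 3.3 Consistent estimation

Identifiability yields an estimator that uses only the number of modes and a smoothness bound. Fix $r$ and $M$. Let $\mathcal M$ be the set of models $(g,\nu',\Sigma')$ such that $\|g\|_{C^{m,1}}\le M$, $\operatorname{tr}\Sigma'\le M$, and $\nu'$ is centered, has rank at most $r$ and is carried by $\{\|w\|_{C^{m,1}}\le M\}$. Let $(u_j)$ be dense in $L^2(\Omega)$, and let $(\hat f_n,\hat\nu_n,\hat\Sigma_n)$ minimize over $\mathcal M$
$$\sum_{j\geq1}2^{-j}\Big|\frac1n\sum_{i=1}^ne^{\mathrm i\langle Y_i,u_j\rangle}-e^{-\langle\Sigma'u_j,u_j\rangle/2}\int e^{\mathrm i\langle g\circ\exp w,\,u_j\rangle}\,d\nu'(w)\Big|. \tag{3.2}$$
Let $\hat K_n$ and $K$ be the covariance operators of $\hat\nu_n$ and $\nu$ in any Hilbert space in which $\mathfrak X$ embeds continuously.

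**Corollary 3.1.** *Let $(f,\nu,\Sigma)\in\mathcal M$ be as in Theorem 3.1. Almost surely, as $n\to\infty$ with $\epsilon$ fixed, $\hat f_n\to f$ in $C^m$, $\hat\nu_n\to\nu$ weakly, and $\|\hat K_n-K\|_{HS}\to0$.*

By the perturbation bounds in [BGL12, Theorem A.1], the eigenvalues converge as well. So do the eigenvectors of simple nonzero eigenvalues, up to sign.

## 4 Conclusion and discussion

For generic stationary deformations of finite rank, the space of deformations in geometric PCA is a feature of the data. It can be recovered from the population together with the template, although no pair consisting of a template and an image determines a field.

Three questions remain open. Corollary 3.1 gives neither a rate nor a practical algorithm. Theorem 3.2 is a category statement, and does not decide whether every injective Gaussian covariance is identifiable. Finally, stationarity is essential in (2.1), so deformations obtained by geodesic shooting need another argument.

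## A Preliminary technical results

**Lemma A.1.** *Let $\gamma$ be as in Theorem 2.1. Let $\Theta$ be a $C^1$ map from an open subset of $\mathfrak X^r\times\mathbb R^p$ to $\mathbb R^N$, with $N>p$. The set of $X$ for which there exists $\theta$ with $\Theta(X,\theta)=0$ and $D_X\Theta(X,\theta)$ onto is $\gamma$-negligible.*

*Proof.* The Cameron–Martin space of $\gamma$ is dense, and translations by its elements preserve $\gamma$-null sets [Bog98, Theorems 3.6.1 and 2.4.5]. Fix a countable subset of it that is dense in $\mathfrak X^r$. If $D_X\Theta$ is onto, it is bijective on the span $H$ of some $N$ elements of this subset. So it suffices to treat, for one such $H$, the set $B$ of those $X$ for which $\Theta=0$ and $D_X\Theta|_H$ is bijective at some $(X,\theta)$. This set is $F_\sigma$, being the projection of an $F_\sigma$ set along a $\sigma$-compact factor.

For fixed $X$, the pairs $(h,\theta)\in H\times\mathbb R^p$ such that $\Theta=0$ and $D_X\Theta|_H$ is bijective at $(X+h,\theta)$ form a $p$-dimensional $C^1$ manifold. Its projection $\{h:X+h\in B\}$ is Lebesgue-null in $H$, since $p<N$. By Fubini's theorem, $\gamma(B-h)=0$ for some $h\in H$. Hence $\gamma(B)=0$. $\square$

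For $u,v\in\mathfrak X$, variation of constants gives
$$\partial_\tau\varphi_T^{v+\tau u}(x)\big|_{\tau=0}=\int_0^TD\varphi^v_{T-s}(\varphi_s^vx)\,u(\varphi^v_sx)\,ds, \tag{A.1}$$
and therefore
$$L_vu(x):=\partial_\tau f(\exp(v+\tau u)(x))\big|_{\tau=0}=\int_0^1\big(u\cdot\nabla(f\circ\varphi^v_{1-s})\big)(\varphi_s^vx)\,ds. \tag{A.2}$$
We call an interior point $x$ *free* for $v$ if $s\mapsto\varphi^v_s(x)$ is injective on $[0,1]$ and $\nabla(f\circ\exp v)(x)\ne0$. Its *arc* is $\Gamma_x=\{\varphi^v_s(x):0\le s\le1\}$. A *bump at* $q$ is a smooth function $\chi\geq0$ with $\chi(q)>0$, supported in a small neighborhood of $q$.

**Lemma A.2.** *Let $x$ be free for $v$ and let $0<s_0<1$. Put $q=\varphi^v_{s_0}(x)$ and $e=\nabla(f\circ\varphi^v_{1-s_0})(q)$. If $\chi$ is a bump at $q$ with small enough support, then*
$$\omega(s)=\chi(\varphi^v_sx)\;e\cdot\nabla(f\circ\varphi^v_{1-s})(\varphi^v_sx),\qquad 0\le s\le1,$$
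*is nonnegative, is positive at $s_0$, and vanishes outside any prescribed neighborhood of $s_0$. Consequently, if $x_1,\dots,x_N$ are free points with disjoint arcs, then $u\mapsto(L_vu(x_i))_{i\le N}$ maps $\mathfrak X$ onto $\mathbb R^N$.*

*Proof.* We have $e\ne0$, because $\nabla(f\circ\exp v)(x)=D\varphi^v_{s_0}(x)^{\mathsf T}e$. The properties of $\omega$ follow by continuity, since $s\mapsto\varphi_s^v(x)$ is a homeomorphism of $[0,1]$ onto $\Gamma_x$. Finally, $L_v(\chi e)(x)=\int\omega>0$, whereas $L_v(\chi e)(x')=0$ if $\Gamma_{x'}$ misses the support of $\chi$. $\square$

*Proof of Lemma 2.1.* If $\mathcal Rh(V)=\sum_k\zeta_kDh(V)Z_k$ is nonzero, then $Dh(V)Z_k\ne0$ for some $k$. Fix $k$ and condition on the other scores. The function $s\mapsto h(\sum_{j\ne k}\zeta_jZ_j+sZ_k)$ has at most countably many zeros with nonzero derivative, so $\zeta_k$ almost surely avoids them. A union over $k$ proves the first assertion. A centered Gaussian law on a separable Banach space is the law of such a series with independent standard normal scores [Bog98, Theorem 3.5.1]. $\square$

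**Lemma A.3.** *Let $\nu'$ be diffuse. Let $h$ be $C^k$ on an open set $O\subset\mathfrak X$, and suppose that $h$ vanishes $\nu'$-almost everywhere on a Borel set $A\subset O$. Then, for $\nu'$-almost every $w\in A$, the derivatives of $t\mapsto h((1+t)w)$ at $t=0$ vanish up to order $k$.*

*Proof.* Applying Definition 2.2 successively to $h,\mathcal Rh,\dots,\mathcal R^{k-1}h$ shows that $\mathcal R^jh=0$ almost everywhere on $A$ for $j\le k$. Now $\mathcal R^jh(w)=\partial_s^jh(e^sw)|_{s=0}$, and we substitute $s=\log(1+t)$. $\square$

**Lemma A.4.** *If $(f,\nu,\Sigma)$ and $(g,\nu',\Sigma')$ are equivalent, then $\Sigma=\Sigma'$, and $(f,\nu,0)$ and $(g,\nu',0)$ are equivalent.*

*Proof.* For $u\in L^2(\Omega)$ we have $|\langle f\circ\exp V,u\rangle|\le\|f\|_\infty\|u\|_2$. Hence
$$\log\mathbb Ee^{t\langle Y,u\rangle}=\tfrac12t^2\langle\Sigma u,u\rangle+O(|t|),$$
so the law of $Y$ determines $\Sigma$. It remains to divide the characteristic functional of $Y$ by $e^{-\langle\Sigma u,u\rangle/2}$. $\square$

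## B Proofs of main results

### B.1 Proof of Theorem 2.1

A subfamily of an $f$-regular family is $f$-regular. Replacing $\gamma$ by $\gamma\otimes\gamma$ if $r=1$, we may assume $r\ge2$.

Fix a countable dense set $Q$ of interior points at which $\nabla f\ne0$. For a linear form $\ell$ on $\mathbb R^r$ and $u\in\mathfrak X$, let $\ell\otimes u\in\mathfrak X^r$ be the direction that changes each $X_\xi$ by $\ell(\xi)u$. In every step we apply Lemma A.1 to countably many maps $\Theta$, indexed by finitely many points of $Q$ and by discrete data. We discard the resulting null sets as we go.

**Step 1: condition (ii) and transversality of the fields.** For $x\in Q$, put
$$P_x(v,w)=|v(x)\wedge w(x)|^2\,\det\big(\nabla f,\nabla(vf),\dots,\nabla(v^{d-1}f)\big)(x).$$
This is a polynomial in the $(d-1)$-jets of $v$ and $w$ at $x$. Neither factor is the zero polynomial. For the second one, choose local coordinates $y_1=f,y_2,\dots,y_d$ and take the jet of $v=\sum_{j<d}y_{j+1}\partial_{y_j}$, for which $v^jf=y_{j+1}$ when $j<d$. We claim that almost surely
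$$\#\{x\in Q:P_x(X_\xi,X_\eta)=0\}\le2r\quad\text{for all linearly independent }\xi,\eta. \tag{B.1}$$

Suppose that there are $2r+1$ such points $x_i$. At a zero of a nonzero polynomial, some partial derivative of it, possibly of order zero, vanishes and has nonzero gradient. Choose such a derivative of each $P_{x_i}$. Evaluated at the jets of $(X_\xi,X_\eta)$, these derivatives define a map $\Theta(X,\xi,\eta)\in\mathbb R^{2r+1}$ that vanishes at the point considered. Since $\xi$ and $\eta$ are independent, the jets at the $x_i$ are jointly a surjective linear function of $X$. So $D_X\Theta$ is onto, and Lemma A.1 with $p=2r$ gives (B.1).

Every $\xi\neq0$ belongs to an independent pair. Thus (B.1) implies (ii), and also that $X_\xi$ has finitely many zeros in $Q$.

**Step 2: free points.** Almost surely, for every $\xi\ne0$, at most $r$ nonconstant periodic orbits of $v=X_\xi$ meet $Q$. Indeed, suppose that $x_0,\dots,x_r\in Q$ lie on distinct such orbits, with minimal periods $T_i$. Put
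$$\Theta(X,\xi,T)=\big(\varphi^{X_\xi}_{T_i}(x_i)-x_i\big)_{0\le i\le r},$$
read in a chart in the case of the torus. Differentiate in the direction $\ell\otimes\chi e$, where $\ell(\xi)=1$, $e\in\mathbb R^d$, and $\chi$ is a bump at $q=\varphi^v_{T_i/2}(x_i)$ whose support misses the other orbits. By (A.1), only the $i$-th block varies. Its variation is $Ae$, where $A$ is a positive multiple of a matrix close to $D\varphi^v_{T_i/2}(q)$, and so is invertible. Thus $D_X\Theta$ is onto. Lemma A.1 applies because $d(r+1)>2r+1$.

We deduce the following property.

> (F) For every $\xi\ne0$, there are arbitrarily many points of $Q$, outside any given finite set, that are free for $X_\xi$ and have disjoint arcs.

To see this, choose the points one at a time. Each must avoid a finite set, finitely many periodic orbits, the critical set of $\Phi(\xi)$, and the curves $\{\varphi^v_s(x_j):|s|\le1\}$ through the earlier points. As $d\geq2$ and $f$ is nowhere constant, the union of these sets is closed and nowhere dense.

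**Step 3: condition (i).** Suppose that $\Phi(\xi)=\Phi(\eta)$ with $\xi\ne\eta$. If $\xi$ and $\eta$ are dependent, the flows commute and $\Phi(\xi-\eta)=\Phi(0)$. We may therefore assume that $\xi\notin\mathbb R\eta$, and choose $\ell$ with $\ell(\xi)=1$ and $\ell(\eta)=0$. Take $2r+1$ points $x_i$ from (F) for $v=X_\xi$, and set
$$\Theta(X,\xi,\eta)=\big(\Phi(\xi)(x_i)-\Phi(\eta)(x_i)\big)_i .$$
Its derivative in the direction $\ell\otimes u$ is $(L_vu(x_i))_i$. By Lemmas A.2 and A.1, $X$ lies in a null set.

Suppose next that $D\Phi(\xi)\eta=L_{X_\xi}X_\eta$ vanishes for some $\eta\ne0$. If $\xi\in\mathbb R\eta$, this function equals $(X_\eta f)\circ\exp X_\xi$, which is nonzero by (ii). So $\xi$ and $\eta$ are independent. Repeat the argument with $\Theta=(L_{X_\xi}X_\eta(x_i))_i$, $\ell(\xi)=0$ and $\ell(\eta)=1$. The derivative is again $(L_vu(x_i))_i$.

**Step 4: condition (iii), elimination of $Z$.** The functions $G_0,\dots,G_{d+1}$ depend only on $X$ and on
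$$\theta=(\xi(0),\xi'(0),\dots,\xi^{(d+1)}(0))\in\mathbb R^p,\qquad p=r(d+2),$$
so we may take $\xi(t)$ polynomial. Since $m=d+2$, the quantities $G_{j+1}(x)$ and $\nabla G_j(x)$ with $j\le d$ are $C^1$ functions of $(X,\theta)$.

Suppose that (2.1) holds while $\xi(0)$ and $\xi'(0)$ are independent. Write $v(t)=X_{\xi(t)}$, $v=v(0)$ and $w=v'(0)$. By (F) and (B.1), there are $p+1$ points of $Q$ that are free for $v$, have disjoint arcs, and satisfy $v(x)\wedge w(x)\ne0$.

Let $x$ be one of them. Let $k$ be the least integer such that $\nabla G_k(x)$ is a linear combination $\sum_{j<k}c_j\nabla G_j(x)$. Since $\nabla G_0(x)\ne0$, we have $1\le k\le d$. Choose a set $I$ of $k$ coordinates for which the matrix $(\partial_iG_j(x))_{i\in I,\,j<k}$ is invertible. On the open set of $(X,\theta)$ where it is invertible, let $z\in\mathbb R^d$ be the vector supported on $I$ that solves
$$G_{j+1}(x)=z\cdot\nabla G_j(x),\qquad 0\le j<k, \tag{B.2}$$
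and define
$$\Theta_x(X,\theta)=G_{k+1}(x)-z\cdot\nabla G_k(x).$$
This $C^1$ function does not involve $Z$. It vanishes at the point considered, since by (2.1) and (B.2)
$$G_{k+1}(x)=Z(x)\cdot\nabla G_k(x)=\sum_{j<k}c_jG_{j+1}(x)=z\cdot\nabla G_k(x).$$

**Step 5: condition (iii), variation of $\Theta_x$.** Choose $\ell$ with $\ell(\xi(0))=0$ and $\ell(\xi'(0))=1$, and let $\delta$ denote the derivative in the direction $\ell\otimes u$. By (A.2),
$$\delta\Phi(\xi(t))(x')=\alpha(t)J(t,x'),\qquad \alpha(t)=\ell(\xi(t))=t+O(t^2),\qquad J(t,x')=L_{v(t)}u(x').$$

Since $v(x)\wedge w(x)\neq0$, a flow box around $x$ carries a $C^m$ function $\rho$ with $v\rho=0$, $\rho(x)=0$ and $w\rho(x)=1$. For small $s$, set $\varrho(s,t,x')=\rho(\varphi_s^{v(t)}x')$. Then $\varrho(s,0,x')=\rho(x')$, so
$$\varrho(s,0,x)=0,\qquad z\cdot\nabla_{x'}\varrho(s,0,x)=z\cdot\nabla\rho(x)=:\beta,$$
and $\beta$ does not depend on $s$. Also $\partial_s\varrho=(v(t)\rho)(\varphi^{v(t)}_sx')$, and $v(t)\rho=t\,w\rho+O(t^2)$. Hence
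$$a(s):=\partial_t\varrho(s,0,x)=\int_0^s(w\rho)(\varphi^v_\sigma x)\,d\sigma=s+O(s^2).$$
We can therefore fix a small $s_0>0$ with $a(s_0)\ne0$ and $(k+1)a(s_0)\ne k\beta$. With $e$, $\chi$ and $\omega$ as in Lemma A.2, and $\chi$ supported in the flow box, take
$$u=\frac{\rho^k}{k!}\,\chi e\in\mathfrak X .$$

For $(t,x')$ near $(0,x)$, the integrand defining $J$ vanishes unless $s$ is near $s_0$. There it is $\varrho^k/k!$ times a $C^{d+1}$ function whose value at $(0,x)$ is $\omega(s)$. Consequently, at $(0,x)$, the derivatives of $J$ of order less than $k$ vanish, and
$$\partial_t^kJ=\int a^k\omega\,ds,\qquad \partial_t^{k-1}(z\cdot\nabla J)=\beta\int a^{k-1}\omega\,ds .$$
All derivatives of $\alpha J$ of order at most $k$ then vanish at $(0,x)$. So the coefficients of (B.2) have zero variation, and $\delta z=0$. Leibniz's rule now gives
$$\delta\Theta_x=\int_0^1a(s)^{k-1}\big[(k+1)a(s)-k\beta\big]\,\omega(s)\,ds .$$
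This is nonzero if the support of $\chi$ is small enough. If that support also misses the arcs of the other $p$ points, their functions $\Theta$ have zero variation.

The map formed by the $p+1$ functions $\Theta_x$ thus vanishes at $(X,\theta)$ and has a surjective derivative in $X$. There are countably many choices of the points and of the sets $I$. By Lemma A.1, condition (iii) holds almost surely. $\square$

### B.2 Proof of Proposition 2.2

**Step 1: coordinates.** Let $\xi_0\neq0$. By (i), there are $r$ points of $\Omega$ such that, with $\pi$ denoting evaluation at these points, $\pi\circ\Phi$ is a $C^m$ diffeomorphism from a neighborhood $U\subset\mathbb R^r\setminus\{0\}$ of $\xi_0$ onto an open set $U'$. On the open set $O=\{w\in\mathfrak X:\pi(g\circ\exp w)\in U'\}$, define the $C^m$ map
$$\Xi(w)=(\pi\circ\Phi|_U)^{-1}\big(\pi(g\circ\exp w)\big),$$
and put $A=\{w\in O:g\circ\exp w=\Phi(\Xi(w))\}$. If $g\circ\exp w=\Phi(\xi)$ with $\xi\in U$, then $w\in A$ and $\Xi(w)=\xi$. Countably many sets $U$ cover $\mathbb R^r\setminus\{0\}$, so the corresponding sets $A$ cover $\nu'$-almost every $w$.

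Fix one of them. The assertions below hold for $\nu'$-almost every $w\in A$. We write
$$y=g\circ\exp w,\qquad \xi(t)=\Xi((1+t)w),\qquad \xi=\xi(0),\qquad v=X_\xi .$$

**Step 2: the curve $\xi(t)$ is radial to second order.** For each $x$ in a countable dense set, apply Lemma A.3 to $w\mapsto(g\circ\exp w)(x)-\Phi(\Xi(w))(x)$. Since $g\circ\exp((1+t)w)=y\circ\varphi_t^w$, we obtain from (1.1) and continuity in $x$ that
$$G_j:=\partial_t^j\Phi(\xi(t))\big|_{t=0}=w^jy,\qquad 0\le j\le d+1. \tag{B.3}$$
So (2.1) holds with $Z=w$. By (iii), $\mathcal R\Xi=c\,\Xi$ almost everywhere on $A$, where $c=\langle\mathcal R\Xi,\Xi\rangle/|\Xi|^2$ is $C^{m-1}$ on $O$. Lemma A.3, applied to $\mathcal R\Xi-c\,\Xi$, gives $\mathcal R^2\Xi=(\mathcal Rc+c^2)\Xi$. As $\xi''(0)=\mathcal R^2\Xi(w)-\mathcal R\Xi(w)$, we conclude that
$$\xi'(0)=c\,\xi,\qquad \xi''(0)=b\,\xi,$$
for real numbers $c$ and $b$ depending on $w$.

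**Step 3: its speed is constant.** We have $\Phi((1+s)\xi)=y\circ\varphi^v_s$, so (B.3) yields
$$wy=c\,vy,\qquad w^2y=c^2v^2y+b\,vy .$$
The function $wy$ is not identically zero, for otherwise $g=y\circ\exp(-w)=y$. Hence $c\ne0$ and $vy\not\equiv0$. A maximum point of $|vy|$ is interior, because $v$ vanishes on $\partial\Omega$. At that point $\nabla(vy)=0$, so both $w^2y=c\,w(vy)$ and $v^2y$ vanish, while $vy\neq0$. Therefore $b=0$.

The $C^d$ map $h(w)=D^2\Xi(w)(w,w)$ thus vanishes almost everywhere on $A$. Since $h((1+t)w)=(1+t)^2\xi''(t)$, Lemma A.3 shows that $\xi^{(j)}(0)=0$ for $2\le j\le d+2$.

**Step 4: recovery of the field.** Equation (B.3) now reads $w^jy=c^jv^jy$ for $j\le d$. As $c\ne0$, comparison of consecutive values of $j$ gives
$$(w-cv)\cdot\nabla(v^jy)=0,\qquad 0\le j\le d-1 .$$
By (1.1), $v^jy=(v^jf)\circ\exp v$. By (ii), these $d$ gradients span $\mathbb R^d$ on a dense set. So $w=cv$, and
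$$g=y\circ\exp(-cv)=\Phi((1-c)\xi).$$
Since $\Phi$ is injective, $\xi_*=(1-c)\xi$ depends neither on $w$ nor on $A$. Finally, $w=X_{c\xi}=X_{\xi-\xi_*}$. $\square$

### B.3 Proof of Theorem 3.1

Let $V'$ have law $\nu'$. By Lemma A.4, $\Sigma'=\Sigma$ and $g\circ\exp V'$ has the law of $\Phi(\zeta)$. The set $S$ is $\sigma$-compact in $L^2(\Omega)$, and $\Phi^{-1}$ is Borel on it. Since $\Phi$ is injective and $\zeta$ has no atoms, $g\circ\exp V'\in S\setminus\{f,g\}$ almost surely.

We first reduce (b) to (a). Let $F$ be an $r$-dimensional subspace carrying $\nu'$, and let $B\subset F$ be compact and Lebesgue-null. The maps $\Xi$ in Step 1 of Section B.2 were defined without using diffuseness. They are $C^1$, so each $\Xi(B\cap O)$ is null in $\mathbb R^r$. These countably many sets contain every $\xi\ne0$ such that $\Phi(\xi)=g\circ\exp w$ for some $w\in B$. As $\zeta$ has a density, $\nu'(B)=0$. By inner regularity, $\nu'$ has a density on $F$, and it is diffuse by Lemma 2.1.

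Under (a), Proposition 2.2 shows that $g=\Phi(\xi_*)$, that $V'$ has the law of $X_\zeta-X_{\xi_*}$, and that $\xi_*\in\mathbb R\zeta$ almost surely. Suppose that $\xi_*\ne0$. Then $\zeta$ lies almost surely on a line, which is impossible for $r\ge2$. For $r=1$, centering gives $X_{\xi_*}=0$, which contradicts the injectivity of $\Phi$. So $\xi_*=0$, $g=f$ and $\nu'=\nu$. $\square$

### B.4 Proof of Theorem 3.2

Metrize pairs $(g,\nu')$ by the sum of the $C^m$ distance and the Prokhorov distance between laws on $\mathfrak X$. For an integer $M\geq1$, consider the pairs such that $\|g\|_{C^{m+1}}\le M$ and $\nu'$ is a centered Gaussian law on $\mathfrak X^{m+1}$ with $\int\|w\|^2_{C^{m+1}}d\nu'\le M$. Let $\mathcal P_M$ be the closure of this set. It is compact by the theorems of Arzelà–Ascoli and Prokhorov. Its laws are centered Gaussian on $\mathfrak X$, hence diffuse.

Let $\mathcal F_M$ be the set of $K\in\mathcal K$ for which some $(g,\nu')\in\mathcal P_M$, at distance at least $1/M$ from $(f,\nu_K)$, produces the same law of noiseless images. This law depends continuously on the pair. The map $K\mapsto\nu_K$ is also continuous, because $\nu_K$ and $\nu_{K'}$ admit a coupling whose mean squared distance in $\mathcal V$ is
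$$\|K^{1/2}-K'^{1/2}\|^2_{HS}\le\operatorname{tr}|K-K'|,$$
by the Powers–Størmer inequality [PS70]. Since $\mathcal P_M$ is compact, $\mathcal F_M$ is closed.

A Gaussian measure with full support in $\mathcal V^r$ has full support in $\mathfrak X^r$. By Theorem 2.1, $f$-regular families are therefore dense in $\mathcal V^r$ for every $r$. The corresponding operators $\sum_{k\le r}\langle X_k,\cdot\rangle X_k$ are dense in $\mathcal K$, and by Theorem 3.1 none of them lies in $\mathcal F_M$. So $\mathcal F_M$ is nowhere dense.

Gaussian laws have finite second moments, so each competitor in the statement lies in $\mathcal P_M$ for all large $M$. By Lemma A.4, every $K\notin\bigcup_M\mathcal F_M$ thus has the required uniqueness property.

Finally, let $(e_i)$ be an orthonormal basis of $\mathcal V$. An operator $K\in\mathcal K$ is injective if and only if $\operatorname{dist}(e_i,K\mathcal V)<1/n$ for all $i$ and $n$. Each of these conditions is open. It is also dense, since $K+\tau K_0$ is injective for $\tau>0$ and injective $K_0\in\mathcal K$. Baire's theorem completes the proof. $\square$

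### B.5 Proof of Corollary 3.1

Give $\mathcal M$ the product of the $C^m$ topology, the weak topology of laws and the weak operator topology. The rank constraint is closed: it says that $\det(\int l_il_j\,d\nu')_{i,j\le r+1}=0$ for all continuous linear forms $l_1,\dots,l_{r+1}$ on $\mathfrak X$. Balls of $C^{m,1}$ are compact in $C^m$, so $\mathcal M$ is compact and metrizable. The criterion (3.2) is continuous, and minimizers exist.

By the strong law of large numbers, the criterion at the true model tends to zero almost surely, and hence so does its minimum. Any limit point of the minimizers then has the true characteristic functional at every $u_j$, and by continuity everywhere. By Theorem 3.1(b), it is the true model. The covariance operators converge because $w\mapsto\langle w,\cdot\rangle w$ is continuous, in Hilbert–Schmidt norm, on the compact set that carries all the laws. $\square$

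## C Technical results for the registration of a single image

### C.1 Proof of Proposition 2.1

If a smooth map $\Psi$ has rank less than $d$ throughout an open set, then it has constant rank on a smaller open set. By the rank theorem there is then a smooth field $u\ne0$, supported in an arbitrarily small ball of that set, with $u\Psi=0$. For $v=0$, apply this to $\Psi=f$ and take $w=\tau u$ with $\tau\neq0$ small.

Now let $v\ne0$, $\varphi=\exp v$, $\Psi=(f,f\circ\varphi)$ and $U=\{v\ne0\}$. Note that $\varphi(U)=U$. We construct a smooth family of diffeomorphisms $h_\tau$, with $h_0=\mathrm{id}$ and $h_\tau\ne\mathrm{id}$ for small $\tau\ne0$, supported in one or two small disjoint balls of $U$, such that
$$f\circ h_\tau\circ\varphi=f\circ\varphi\circ h_\tau. \tag{C.1}$$

If $\Psi$ has rank less than $d$ on a nonempty open subset of $U$, take $h_\tau=\exp(\tau u)$ with $u$ as above. Both sides of (C.1) equal $f\circ\varphi$.

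Otherwise $d=2$, and $\Psi$ is a local diffeomorphism on a dense open subset $U'$ of $U$. Choose $x\in U'\cap\varphi^{-1}(U')$ and a bump $\chi$ at $\varphi(x)$. Using the local inverses of $\Psi$ near $x$ and $\varphi(x)$, define $h_\tau$ there by
$$\Psi\circ h_\tau=\Psi+\tau(\chi,\chi\circ\varphi),$$
and let $h_\tau$ be the identity elsewhere. Both sides of (C.1) equal $(f+\tau\chi)\circ\varphi$.

In either case, let $w=(h_\tau)_*v$, which tends to $v$ in $C^\infty$ as $\tau\to0$. Then $\exp w=h_\tau\circ\varphi\circ h_\tau^{-1}$, and (C.1) gives $f\circ\exp w=f\circ\varphi$. If $w=v$, then $h_\tau$ commutes with the flow of $v$, so the nonempty set of points that it moves contains a whole orbit. That orbit would stay in one small ball around a point where $v\ne0$, which is impossible. $\square$
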